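# Stabilizability Under Hidden Perception Failures and Hallucinations: An Exact Criterion for Positive Markov Chains and Undecidability Beyond Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** AI-based perception can fail without warning, and a failed module can report plausible but false values. This paper asks when any controller can keep a vehicle stable under such errors. The plant is linear and controllable, with a bounded disturbance. A hidden Markov mode selects the observation matrix and a subspace in which the output is arbitrary. The disturbance, the bias, and the false outputs are worst case and may be correlated with the entire mode sequence. To each non-decaying direction of the plant we attach a confusion rate, defined by linear matrix inequalities (LMIs). Suppose that all transition probabilities are positive and the Gaussian noise is mode independent. We prove that the $q$th moment of the state, $q>1$, can be kept bounded if and only if, in every such direction, the confusion rate times the $q$th power of the growth rate is less than one. This covers nonlinear and randomized controllers and settles the boundary case. The criterion is also exact for ergodic chains without hallucinations, where hiding the mode does not change stabilizability. In contrast, for ergodic chains with hallucinations and forbidden transitions, mean-square stabilizability is undecidable. Closed forms are derived for independent bursty sensors and for car following.

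## I. Introduction

An autonomous vehicle closes its control loop through learned perception, whose errors are hard to predict. A perception error model (PEM) describes these errors statistically [2]. Yan, Zhang, Jiang, and Chen [1] turned a PEM into a control model with Markov jumps, Gaussian noise, and bounded bias. They obtained sufficient LMI conditions for stabilization by a static law $u=K_iy$, where $i$ is the current perception mode.

That work leaves open how poor perception can become before stable driving is impossible, since an infeasible LMI does not exclude other controllers. Its control law must also be told the mode, although a neural network seldom announces its mistakes. Finally, a bounded bias does not describe a hallucination, that is, an output that may be unrelated to the true state.

Parts of this problem have been studied. When the mode is known, stability thresholds for Kalman filtering are well developed [3], [4]. The closest result is due to Marelli *et al.* [5], who treat arbitrary system matrices and random measurement matrices, leaving a gap at equality. For hidden failures, thresholds are known for estimators with unobserved packet loss [6]. With a hidden continuous sensor gain, nonlinear control can outperform linear control [7]. Arbitrary false data have been considered for a fixed set of attacked sensors [8], for estimation in switched systems [9], and for independent corruption times when the powers of the system matrix are bounded [10]. These works do not give a stabilizability criterion for hidden Markov modes with arbitrary false outputs.

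This paper makes three contributions.

- **A controller for hidden modes.** We define a confusion rate $\beta(\xi)$ for each direction $\xi$ with growth rate $a_\xi\ge1$. For a controllable plant and any finite Markov chain, the condition $a_\xi^q\beta(\xi)<1$ for all $\xi$ yields a controller with a bounded $q$th moment (Theorem 1).
- **An exact criterion.** Against worst-case errors, the condition is necessary for positive chains with mode-independent noise. It is also necessary for ergodic chains if there are no hallucinations or the mode is known (Theorem 2). In these cases $\beta$ can be computed to any accuracy (Theorem 3).
- **A limit to such criteria.** For general ergodic chains with hidden hallucinations, no algorithm decides mean-square stabilizability, even though the plant itself never switches (Theorem 4).

Several classical ideas are used. Passing to a power of the system matrix follows [4], [5]. Distinguishing modes by generic inputs is familiar from switched systems [11]. Least favorable pairs and Hellinger affinities come from robust testing [12], [13]. Other borrowed devices are credited where they appear.

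Section II states the problem. Section III constructs the controller, and Section IV proves the limits. Section V treats car following, Section VI gives examples, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\rho(\cdot)$ the spectral radius, and $\operatorname{Im}$ the range of a matrix. Ergodic means irreducible and aperiodic. The letter $c$ denotes positive constants that may change between occurrences. We repeatedly use the fact that a fixed linear map $\Psi$ satisfies $\operatorname{dist}(x,\ker\Psi)\le c\|\Psi x\|$.

## II. Modeling and Problem Description

### A. Perception Error Model

Consider

$$x(k+1)=Ax(k)+Bu(k)+d(k),\tag{1}$$

$$y(k)=C_ix(k)+D_iw(k)+E_iv(k)+F_ih(k),\qquad i=r(k).\tag{2}$$

Here $x\in\mathbb R^n$ and $(A,B)$ is controllable. The mode $r$ is a Markov chain on $\mathcal I=\{1,\dots,N\}$ with transition matrix $\Xi=[p_{ij}]$ and a fixed initial law. The noise $w$ is i.i.d. standard Gaussian. The disturbance and the bias satisfy $\|d(k)\|\le\bar d$ and $\|v(k)\|\le\bar v$, where $\bar d>0$. The *hallucination* $h(k)$ is unrestricted.

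A *controller* chooses $u(k)$ as a Borel function of a random seed and of the outputs $y(t)$ and *labels* $\theta(r(t))$ for $t\le k$. The map $\theta$ models a diagnostic signal. The mode is fully hidden if $\theta$ is constant and known if $\theta$ is injective. The chain, the noise, and the seed are independent.

A *scenario* is any triple of random sequences $(d,v,h)$ obeying the bounds, possibly defined on an enlarged probability space. It may depend on the state and on the whole mode sequence, including its future.

*Remark 1:* The model of [1] has $F_i=0$, injective $\theta$, and no disturbance. The term $d$ represents unmodeled motion of the environment. Model (2) specifies the statistics of when perception fails, but places no statistical restriction on what it then reports.

### B. Problem Description

**Definition 1.** Let $q>1$. The system is *$q$-stabilizable* if some controller has the following property: for every $x(0)$, the supremum of $\mathbb E\|x(k)\|^q$ over all $k$ and all scenarios is finite. The case $q=2$ is mean-square stabilizability.

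Fix $L\ge1$ such that $\Phi=A^L$ is a polynomial in $\Phi^m$ for every $m\ge1$. Such an $L$ exists. Take $L\ge n$ divisible by the order of every root of unity that is a ratio of nonzero eigenvalues of $A$. Then $\Phi$ has no nontrivial Jordan block at zero, and $\mu\mapsto\mu^m$ is injective on its spectrum. Hermite interpolation of the local inverses at the nonzero eigenvalues, with value zero at zero, recovers $\Phi$ from $\Phi^m$. If $A$ is invertible and no ratio of distinct eigenvalues is a root of unity, $L=1$ works.

A *critical direction* is a nonzero $\xi\in\mathbb C^n$ with $\Phi\xi=\mu\xi$ and $|\mu|\ge1$. Its *growth rate* is $a_\xi=|\mu|^{1/L}$.

Let $\Pi_{ij}$ be the orthogonal projector onto $(\operatorname{Im}F_i+\operatorname{Im}F_j)^\perp$. Modes $i,j$ are *twins* if

$$\theta(i)=\theta(j)\quad\text{and}\quad\Pi_{ij}C_i=\Pi_{ij}C_j=:H_{ij}.$$

Let $\ell$ be a positive multiple of $L$. Two words $\mathbf i=i_0\cdots i_{\ell-1}$ and $\mathbf j=j_0\cdots j_{\ell-1}$, possibly equal, are *$\xi$-confusable* if, for each $t$, the modes $i_t,j_t$ are twins and $H_{i_tj_t}A^t\xi=0$. This relation is symmetric, and the condition is $L$-periodic in $t$.

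A *certificate* is a function $z:\mathcal I^\ell\to(0,\infty)$ such that $z(\mathbf i)z(\mathbf j)\ge1$ for all $\xi$-confusable pairs. Equivalently, each such pair satisfies the LMI

$$\begin{bmatrix}z(\mathbf i)&1\\1&z(\mathbf j)\end{bmatrix}\succeq0.$$

**Definition 2.** With $P_i(\mathbf i)=p_{ii_0}p_{i_0i_1}\cdots p_{i_{\ell-2}i_{\ell-1}}$, let

$$\beta_\ell(\xi)=\inf_{z}\max_{i}\sum_{\mathbf i}P_i(\mathbf i)z(\mathbf i),\qquad \beta(\xi)=\inf_\ell\beta_\ell(\xi)^{1/\ell},\tag{3}$$

where $z$ ranges over certificates. We call $\beta(\xi)$ the *confusion rate*.

Taking $z\equiv1$ gives $\beta_\ell\le1$. Products of certificates are certificates for concatenated words, so $\beta_{\ell+\ell'}\le\beta_\ell\beta_{\ell'}$ and $\beta=\lim_\ell\beta_\ell^{1/\ell}$.

Only finitely many combinations of an eigenvalue and a confusability relation occur. Fix a finite set $\mathcal X$ containing one critical direction for each combination. The criterion of this paper is

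$$\boxed{\,a_\xi^q\,\beta(\xi)<1\quad\text{for all }\xi\in\mathcal X.\,}\tag{4}$$

## III. Stochastic Stabilizing Control

### A. Closed-Loop Distinguishability

The first lemma shows that any dense set of sampling times is enough for observation. Its proof uses the counting argument of Szemerédi's cube lemma [14].

**Lemma 1.** For each $\delta\in(0,1)$ there is $V_0$ with the following property. Let $V\ge V_0$ and $S\subset\{0,\dots,V-1\}$ with $|S|\ge\delta V$. If $H\Phi^sx=0$ for all $s\in S$, then $\Phi^Vx$ belongs to

$$\mathcal N(H):=\bigcap_{s\ge0}\ker H\Phi^s\subset\mathbb C^n.$$

*Proof.* Put $\delta_0=\delta$, $\delta_{l+1}=\delta_l^2/4$, and $V_0=2/\delta_n$. Start with $S_0=S$ and $K_0=\ker H$.

Suppose $l\le n$ and $|S_l|\ge\delta_lV\ge2$. Then $S_l$ contains at least $|S_l|^2/4$ pairs, so some difference $m_l\ge1$ occurs at least $\delta_{l+1}V$ times. Define

$$S_{l+1}=S_l\cap(S_l-m_l),\qquad K_{l+1}=\{x'\in K_l:\Phi^{m_l}x'\in K_l\}.$$

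By induction, $\Phi^sx\in K_l$ for $s\in S_l$.

By dimension, $K_{l+1}=K_l$ for some $l\le n$. This subspace is invariant under $\Phi^{m_l}$, hence under $\Phi$. It therefore lies in $\mathcal N(H)$. It contains $\Phi^Vx$ because $S_l$ is nonempty. ∎

The second lemma shows that a bounded change of the input separates modes that are not twins.

**Lemma 2.** Fix $W\ge1$ and $\sigma>0$. There are an open set of *revealing* input blocks $U=(u(0),\dots,u(W-1))$ and a finite set $\mathcal D$ such that:

1. For every $U$, the set $U+\mathcal D$ contains a revealing block.
2. Let $x',x''$ solve (1) with the same revealing block, arbitrary initial states, and disturbances bounded by $\bar d$. If $\|\Pi_{ij}(C_ix'(t)-C_jx''(t))\|\le2\sigma$ for more than $3n$ times $t<W$, then $\Pi_{ij}C_i=\Pi_{ij}C_j$.

*Proof.* Fix $i,j$ with $\Pi_{ij}(C_i-C_j)\ne0$ and a set $S$ of more than $3n$ times. Put $\varphi_t(U)=\sum_{s<t}A^{t-1-s}Bu(s)$ and

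$$\Psi(U,x',x'')=\Big(\Pi_{ij}\big[(C_i-C_j)\varphi_t(U)+C_iA^tx'-C_jA^tx''\big]\Big)_{t\in S}.$$

Let $\mathcal U_{ijS}$ be the projection of $\ker\Psi$ onto the $U$-coordinates.

This subspace is proper. To see this, take a nonzero row $\gamma$ of $\Pi_{ij}(C_i-C_j)$. By controllability there is a least $m<n$ with $\gamma A^mB\neq0$. For $t\ge n$, the functional $\gamma\varphi_t$ depends on $u(t-1-m)$ and on no later input. Thus the more than $2n$ functionals $\gamma\varphi_t$ with $t\in S$, $t\ge n$, are linearly independent. On $\mathcal U_{ijS}$, however, their joint value is a linear function of $(x',x'')$, so it lies in a space of dimension at most $2n$.

If the inequalities in part 2 hold on $S$, then $\|\Psi(U,x'(0),x''(0))\|\le c$. Hence $\operatorname{dist}(U,\mathcal U_{ijS})\le\Delta$ for a constant $\Delta$ common to all these subspaces. Call $U$ revealing if its distance from each of them exceeds $\Delta$. This gives part 2.

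Let $J$ be the number of subspaces, and choose $U^*$ at distance more than $2\Delta$ from all of them. Each subspace is within $\Delta$ of at most one of $U,U+U^*,\dots,U+JU^*$. So $\mathcal D=\{0,U^*,\dots,JU^*\}$ gives part 1. ∎

### B. Control Synthesis

Assume (4). Choose a common length $\ell$, certificates $z_\xi$, and $\eta>1$ such that

$$(a_\xi\eta^3)^{q\ell}\sum_{\mathbf i}P_i(\mathbf i)z_\xi(\mathbf i)\le1\qquad(i\in\mathcal I,\ \xi\in\mathcal X).\tag{5}$$

Let $\zeta\in(0,1)$ be a lower bound on all values of these certificates. Then choose, in this order:

1. $\delta\in(0,1)$ with $\zeta^{-N^2\delta}\le\eta^q$;
2. a multiple $W=LV$ of $\ell$ with $V\ge V_0$, $\delta V>3n$, and $\eta^{qW}\ge4$;
3. $\sigma_0>0$ with $\Pr(\max_{i,\,t<W}\|D_iw(t)\|>\sigma_0)\le\zeta^{2W}$.

Apply Lemma 2 with $\sigma=\sigma_0+\bar v\max_i\|E_i\|$. Divide time into blocks of length $W$.

At a time $k$ divisible by $W$, an *explanation* of the data consists of:

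- a solution $x'$ of (1) on $[0,k]$ with the applied inputs, disturbances bounded by $\bar d$, and $\|x'(0)\|\le k$;
- modes $i_0,\dots,i_{k-1}$ having the observed labels;
- a mark on each block, either *kept* ($\chi=0$) or *discarded* ($\chi=1$).

At every time $t$ in a kept block we require

$$\operatorname{dist}\big(y(t)-C_{i_t}x'(t),\operatorname{Im}F_{i_t}\big)\le\sigma.\tag{6}$$

If the modes in a block form consecutive words $\mathbf i^1,\dots,\mathbf i^{W/\ell}$ of length $\ell$, give the block the weights

$$g_\xi=(a_\xi\eta^2)^{qW}\,\zeta^{-2W\chi}\prod_l z_\xi(\mathbf i^l).$$

The *risk* of the explanation is $R=\sum_{\xi\in\mathcal X}R_\xi$, where

$$R_\xi=\sum_{m=1}^{k/W}\ \prod_{\text{last }m\text{ blocks}}g_\xi.\tag{7}$$

This has the form of a Shiryaev–Roberts statistic [15].

**Control law.** At each block boundary $k$, choose an explanation of least risk, and let $\hat x(k)$ be its final state. Compute the least-norm input block that steers $\hat x(k)$ to zero without disturbance. Add the first element of $\mathcal D$ that makes this block revealing, and apply the result.

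An explanation always exists, because every block may be discarded. There are finitely many choices of modes and marks. For each, the feasible trajectories form a compact convex set that depends semialgebraically on the data. Breaking ties in a fixed order and taking the least-norm trajectory makes the law Borel.

The next lemma is the central estimate. It says that two explanations can be far apart only if one of them has high risk.

**Lemma 3.** If all past input blocks are revealing, any two explanations at time $k$, with trajectories $x',x''$ and risks $R',R''$, satisfy

$$\|x'(k)-x''(k)\|^q\le c\big(1+\sqrt{R'R''}\big).$$

The constant does not depend on $k$ or on the data.

*Proof.* Let $i_t,j_t$ be the two mode sequences, and put $e=x'-x''$. Then $\|e(0)\|\le2k$ and $\|e(t+1)-Ae(t)\|\le2\bar d$.

Let $Q$ be the spectral projector of $\Phi$ for an eigenvalue $\mu$. It is a polynomial in $\Phi$. These projectors sum to the identity, so it suffices to bound $Qe(k)$. If $|\mu|<1$, then $\|QA^s\|$ decays geometrically and $\|Qe(k)\|\le c$. Assume therefore that $a=|\mu|^{1/L}\ge1$. Then

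$$\|QA^s\|\le c(1+s)^na^s,\qquad\text{and hence}\qquad\|Qe(k)\|\le c(a\eta)^k.\tag{8}$$

*Step 1: one block.* Call a block *clean* if both explanations keep it. The *type* of a time $t$ is $(i_t,j_t,t\bmod L)$. A type is *frequent* in a block if it occurs there at least $\delta V$ times. At most $N^2\delta W$ times in a block have an infrequent type.

Let $(i,j,s)$ be frequent in a clean block starting at $k_0$. At the times of this type, (6) gives

$$\|\Pi_{ij}(C_ix'(t)-C_jx''(t))\|\le2\sigma.$$

The labels agree, so Lemma 2 shows that $i,j$ are twins. Consequently $\|H_{ij}A^s\Phi^le(k_0)\|\le c$ for at least $\delta V$ values of $l<V$. Thus $e(k_0)$ is within bounded distance of the common kernel of these maps. Lemma 1 gives

$$\operatorname{dist}\big(e(k_0+W),\mathcal N(H_{ij}A^s)\big)\le c.\tag{9}$$

The constants are uniform because there are finitely many types and subsets of a block.

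*Step 2: a common direction.* Let $T\in[W,k]$ be a multiple of $W$. Let $\mathcal T$ be the set of types that are frequent in some clean block of $[k-T,k)$. Each $\mathcal N(H_{ij}A^s)$ is invariant under $\Phi$ and $Q$. Propagating (9) to time $k$ and using (8) yields

$$\operatorname{dist}\big(Qe(k),\mathcal N(H_{ij}A^s)\big)\le c(1+T)^{n+1}a^T\le c(a\eta)^T$$

for every type in $\mathcal T$. Set

$$\mathcal K=\operatorname{Im}Q\cap\bigcap_{(i,j,s)\in\mathcal T}\mathcal N(H_{ij}A^s).$$

If $\mathcal K=\{0\}$, the sum of the distances to these subspaces is a norm on $\operatorname{Im}Q$, and so $\|Qe(k)\|\le c(a\eta)^T$. There are finitely many possible sets $\mathcal T$. Hence there is a constant $K$ such that

$$\|Qe(k)\|>K(a\eta)^T\tag{10}$$

implies $\mathcal K\ne\{0\}$. By (8), we may enlarge $K$ so that (10) fails for $T=k$.

Suppose (10) holds. The nonzero invariant subspace $\mathcal K$ contains an eigenvector $\xi$ of $\Phi$ with eigenvalue $\mu$. It satisfies $H_{ij}A^s\xi=0$ for all types in $\mathcal T$. Replace $\xi$ by its representative in $\mathcal X$, which has the same properties.

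*Step 3: the risks.* In a clean block of $[k-T,k)$, each of the $W/\ell$ pairs of words is $\xi$-confusable unless it contains a time of infrequent type. The two weights of the block therefore satisfy

$$g'_\xi g''_\xi\ge(a\eta^2)^{2qW}\zeta^{2N^2\delta W}\ge(a\eta)^{2qW}.$$

The last bound also holds for a block that is not clean, because of the factor $\zeta^{-2W}$. Multiplying over the blocks shows that (10) implies $R'R''\ge(a\eta)^{2qT}$.

If no $T$ satisfies (10), then $\|Qe(k)\|\le K(a\eta)^W$. Otherwise take the largest such $T$. Since $T<k$,

$$\|Qe(k)\|^q\le K^q(a\eta)^{q(T+W)}\le c\sqrt{R'R''}.\qquad∎$$

**Theorem 1.** For any Markov chain, condition (4) implies $q$-stabilizability. Under the control law above there is $M_1$, independent of the initial state and the scenario, such that

$$\mathbb E\big[\|x(k)\|^q+\|u(k)\|^q\big]\le M_1\qquad\text{for }k\ge\|x(0)\|+2W.$$

*Proof.* Take the true modes, and discard exactly the blocks in which some $\|D_iw(t)\|$ exceeds $\sigma_0$. At block boundaries $k\ge\|x(0)\|$, these choices and the true trajectory form an explanation. Its risk $R(k)$ depends only on $r$ and $w$.

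By (7), $R_\xi(k+W)=g_\xi\,(1+R_\xi(k))$, where $g_\xi$ is the weight of the new block. For $k\ge W$, condition on the values of $r$ and $w$ before time $k$. The Markov property, (5), and the choice of $\sigma_0$ give

$$\mathbb E[g_\xi\mid\text{past}]\le2(a_\xi\eta^2)^{qW}(a_\xi\eta^3)^{-qW}\le\tfrac12.$$

The first weight is bounded, so $\sup_k\mathbb ER(k)<\infty$.

The chosen explanation has risk at most $R(k)$. Lemma 3 therefore gives, in every scenario,

$$\|x(k)-\hat x(k)\|^q\le c(1+R(k))\qquad(k\ge\|x(0)\|).$$

The control law gives $\|x(k+W)\|\le c(1+\|x(k)-\hat x(k)\|)$. States and inputs within a block are bounded by $c(1+\|x(k)\|+\|\hat x(k)\|)$. This proves the ultimate bound.

At the finitely many earlier boundaries, $x$ and the chosen trajectory have the same inputs, and their initial states differ by at most $\|x(0)\|+k$. The estimation error, and hence the state, is then bounded deterministically in terms of $\|x(0)\|$. ∎

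*Remark 2:* The controller searches over all explanations, and its constants are large. Theorem 1 establishes what is achievable and makes no claim about real-time implementation.

## IV. Fundamental Limits

### A. Necessity of the Criterion

We prove necessity under either of two assumptions.

- **(A)** All $p_{ij}>0$, and $\Pi_{ij}D_i=\Pi_{ij}D_j$ for all twins. The second requirement holds if $D_i$ is independent of $i$.
- **(B)** The chain is ergodic, and either all $F_i=0$ or $\theta$ is injective.

Fix a critical direction $\xi$ and omit it from the notation. For a positive chain, put $\underline p=\min p_{ij}$ and $\kappa=\min_{i,i',j}p_{ij}/p_{i'j}$. Then $P_i\ge\kappa P_{i'}$ for all $i,i'$.

**Lemma 4.** Suppose all $p_{ij}>0$ and confusable pairs of length $\ell$ exist. Let $\mathcal V$ be the set of words that occur in such pairs. There are $b\ge\kappa\beta_\ell$, a function $s$ on $\mathcal V$ with $|s|\le\ell\log(1/\underline p)$, and a symmetric probability measure $\pi$ on confusable pairs such that

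$$s(\mathbf i)+s(\mathbf j)=0\ \ \pi\text{-a.s.},\qquad b\sum_{\mathbf j}\pi(\mathbf i,\mathbf j)=P_1(\mathbf i)e^{s(\mathbf i)}.\tag{11}$$

*Proof.* Minimize $\sum_{\mathcal V}P_1(\mathbf i)e^{s(\mathbf i)}$ subject to $s(\mathbf i)+s(\mathbf j)\ge0$ on confusable pairs. Since $s=0$ is feasible, only points with objective at most one matter. At these points $s\le\ell\log(1/\underline p)$, and the constraints give the matching lower bound. So the minimum $b$ is attained.

Extending $e^s$ by arbitrarily small values outside $\mathcal V$ shows that $\beta_\ell\le b/\kappa$.

The constraints are linear, so there are Lagrange multipliers $\lambda(\mathbf i,\mathbf j)\ge0$, supported on tight constraints, with

$$P_1(\mathbf i)e^{s(\mathbf i)}=\sum_{\mathbf j}\big[\lambda(\mathbf i,\mathbf j)+\lambda(\mathbf j,\mathbf i)\big].$$

Take $\pi=(\lambda+\lambda^T)/b$. ∎

Call a word *blind* if it is confusable with itself. Under (B), both words of a confusable pair are blind. Indeed, twins have $H_{ij}=C_i=C_j$ when all $F_i=0$, and are equal when $\theta$ is injective. A certificate is at least one on blind words, and may be taken equal to one there and arbitrarily small elsewhere. Thus (B) gives

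$$\beta_\ell=\max_iP_i(\text{blind words of length }\ell).\tag{12}$$

Let $\mathsf P$ be the law of $(r(0),\dots,r(k-1))$. A *partial coupling* is a symmetric measure on pairs of such paths whose marginal is at most $\mathsf P$. It has *depth* $T$ if the two paths agree before time $k-T$ and their last $T$ letters are confusable.

**Lemma 5.** Assume (A) or (B), and $\beta>0$. There are $c_0>0$ and $k_0\ge1$ such that, for each positive multiple $T$ of $2L$ and each $k\ge T+k_0$, some partial coupling of depth $T$ has mass at least $c_0\beta^T/T$. Under (B), it can be supported on equal paths.

*Proof.* Under (B), pair each path ending in a blind word with itself. By ergodicity, $\min_i\Pr(r(t)=i)\ge c$ for all large $t$. By (12), the mass is at least $c\beta_T\ge c\beta^T$.

Under (A), apply Lemma 4 with $\ell=T/2$ and set

$$\nu(\mathbf i^1\mathbf i^2,\mathbf j^1\mathbf j^2)=e^{-1}\kappa^2b^2\,\pi(\mathbf i^1,\mathbf j^1)\,\pi(\mathbf i^2,\mathbf j^2)\,\mathbf 1\big\{|s(\mathbf i^1)+s(\mathbf i^2)|\le1\big\}.$$

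By (11), $\nu$ is symmetric, and its marginal is at most $\kappa^2P_1(\mathbf i^1)P_1(\mathbf i^2)\le P_i(\mathbf i^1\mathbf i^2)$ for every $i$.

Under $\pi\otimes\pi$, the variables $s(\mathbf i^1)$ and $-s(\mathbf i^2)$ are independent and identically distributed. Their range is covered by at most $cT$ disjoint unit intervals. By Cauchy–Schwarz, they lie in the same interval with probability at least $1/(cT)$. Since $b\ge\kappa\beta^\ell$, the mass of $\nu$ is at least $c_0\beta^T/T$.

Finally, prepend a common initial path of length $k-T$ drawn from the chain. ∎

**Theorem 2.** Let $q>1$, and assume (A) or (B). The system (1), (2) is $q$-stabilizable if and only if (4) holds.

*Proof.* Sufficiency is Theorem 1. Suppose that $a^q\beta\ge1$ for some $\xi$, where $a=a_\xi$. Rescale $\xi$ so that $\operatorname{Re}\xi\ne0$, and fix any controller. We construct two scenarios that produce the same data and widely separated states.

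*Step 1: coupling the modes.* Put $G(T)=\sum_{t<T}a^t$. We construct two copies $r,r'$ of the chain and a random depth $T$, for a large horizon $k$, such that $\mathbb EG(T)^q$ is arbitrarily large. Any partial coupling can be completed to a coupling by placing the unused mass on equal paths, with depth zero.

If $a=1$, a single depth $T_1$ suffices. Lemma 5 gives $\mathbb EG(T)^q\ge c_0T_1^{q-1}$, which is unbounded in $T_1$.

If $a>1$, choose a multiple $T_1$ of $2L$ with $a^{qT_1}\ge5$. Fix $J$ and $k\ge JT_1+k_0$. After scaling down, Lemma 5 provides partial couplings $\nu_1,\dots,\nu_J$ of depths $jT_1$ and masses

$$m_j=\frac{c_0\,a^{-qjT_1}}{jT_1}.$$

Combine them in the order $j=J,\dots,1$, as follows. Suppose the measure assembled so far has marginal $f\mathsf P$, with $0\le f\le1$. Its mass is at most $\sum_{j'>j}m_{j'}\le m_j/4$. Add to it the measure

$$(1-f(r))(1-f(r'))\,\nu_j(r,r'),$$

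recording its depth as $jT_1$. The added measure is symmetric and has marginal at most $(1-f)\mathsf P$, so the sum is a partial coupling. The added mass is at least $m_j-2\sum f\mathsf P\ge m_j/2$.

Since $G(T)\ge a^{T-1}$ for $T\ge1$, we obtain $\mathbb EG(T)^q\ge c\sum_{j\le J}1/j$. This is unbounded in $J$.

*Step 2: separating the states.* Take $(r,r',T)$ independent of the noise and the seed. Choose $\phi\in\mathbb C$ with $|\phi|=1$ and $\phi A^T\xi=a^T\xi$. Let $e=0$ up to time $k-T$, and put

$$e(k-T+t)=\epsilon\Big(\sum_{s=1}^ta^{-s}\Big)\operatorname{Re}(\phi A^t\xi),\qquad 0\le t\le T.$$

The sequence $a^{-t}\|A^t\xi\|$ is periodic. So, for a fixed small $\epsilon>0$, the disturbance $d'(t)=e(t+1)-Ae(t)$ is bounded by $\bar d$. Moreover,

$$\|e(k)\|=\epsilon\|\operatorname{Re}\xi\|\,G(T).$$

*Step 3: matching the data.* Run two systems from zero with the same noise and seed, and with $v=0$. The first has modes $r$ and zero disturbance. The second has modes $r'$ and disturbance $d'$. While their inputs agree, their states satisfy $x'=x+e$.

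At a time $t<k$, write $i=r(t)$ and $j=r'(t)$. The labels agree. The outputs agree if

$$F_ih-F_jh'=(C_j-C_i)x+C_je+(D_j-D_i)w.$$

The projector $\Pi_{ij}$ annihilates each term on the right. For the first term, $i,j$ are twins. For the second, either $e(t)=0$ or confusability applies. For the third, either (A) holds or $i=j$. Hence the equation has a solution $(h,h')$, and we take the one of least norm.

By induction, the two systems receive the same inputs before time $k$. Therefore

$$\mathbb E\|x(k)\|^q+\mathbb E\|x'(k)\|^q\ge2^{1-q}\,\mathbb E\|e(k)\|^q.$$

Continue both chains after time $k$ with $d=v=h=0$. Both runs are valid scenarios, and the right side can be made arbitrarily large. ∎

*Remark 3:* The coupling in Step 1 does not depend on the controller. The hallucinations use only this coupling and the current state and noise. They can, however, be correlated with future modes. Necessity is not claimed for the smaller class of non-anticipating scenarios.

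### B. Computing the Confusion Rate

**Theorem 3.**

1. If all $p_{ij}>0$, then $\kappa^2\beta_\ell\le\beta^\ell\le\beta_\ell$ for every multiple $\ell$ of $L$. In particular, $\beta=\beta_L^{1/L}$ for i.i.d. modes.
2. Under (B), $\beta^L=\rho(\Xi\Lambda_0\Xi\Lambda_1\cdots\Xi\Lambda_{L-1})$, where $\Lambda_t$ is diagonal with entries $\mathbf 1\{H_{ii}A^t\xi=0\}$.

*Proof.* For part 1, the upper bound is (3). If there are no confusable pairs, all three quantities vanish. Otherwise apply Lemma 4, and concatenate $m$ independent samples of $\pi$ into a confusable pair $(\mathbf i,\mathbf j)$. Let $S$ be the sum of $s$ over the $m$ pieces of $\mathbf i$. For any certificate $z$ of length $m\ell$, (11) and symmetry give

$$\sum P_1z\ge(\kappa b)^m\,\mathbb E\big[e^{-S}z(\mathbf i)\big]=(\kappa b)^m\,\mathbb E\,\frac{e^{-S}z(\mathbf i)+e^{S}z(\mathbf j)}2\ge(\kappa b)^m.$$

Letting $m\to\infty$ yields $\beta^\ell\ge\kappa b\ge\kappa^2\beta_\ell$. For i.i.d. modes, $\kappa=1$.

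For part 2, (12) says that $\beta_{mL}$ is the largest row sum of the $m$th power of the stated matrix. Gelfand's formula completes the proof. ∎

*Remark 4:* The formula in part 2 does not involve $\theta$. So, for an ergodic chain without hallucinations, any system that is stabilizable with knowledge of the mode is stabilizable without it.

### C. Forbidden Transitions

The positivity in (A) cannot be weakened to ergodicity, and no other computable criterion covers that case. We use Matiyasevich's theorem: no algorithm decides whether an integer polynomial has a zero in the nonnegative integers [16]. Encoding polynomials by matrix powers is a known technique [17].

**Theorem 4.** Mean-square stabilizability of (1), (2) with rational data is undecidable. This holds even for ergodic chains with $B=I$, $D_i=E_i=0$, and $A=2J$, where $(J-I)^2=0$.

*Proof.* Call an integer vector $t=(t_1,\dots,t_m)$ a *schedule* if $t_l-t_{l-1}\ge2$ for all $l$, where $t_0=0$. By an affine change of variables, it is undecidable whether a nonconstant integer polynomial $f(t)=\sum_\alpha f_\alpha t^\alpha$ vanishes at some schedule. We build a system that is stabilizable exactly when it does not.

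*The plant.* The state has a coordinate $\omega_\alpha$ for each multi-index with $|\alpha|\le\deg f$, and a further coordinate $\omega'_\alpha$ for each such $\alpha\ne0$. The map $J$ replaces $\omega_\alpha$ by $\omega_\alpha-\omega'_\alpha$ for $\alpha\neq0$ and fixes the other coordinates. Thus $J^s=I+s(J-I)$ for all integers $s$. Take $\bar d=1$.

For $\alpha\ne0$, let $l(\alpha)$ be the first index with $\alpha_l>0$, and obtain $\alpha^-$ by lowering that entry by one. Let $G_0x$ list $\sum f_\alpha\omega_\alpha$ and all differences $\omega'_\alpha-\omega_{\alpha^-}$. For $l\ge1$, let $G_lx$ list the $\omega_\alpha$ with $l(\alpha)=l$.

Stack the matrices $G_lJ^{t_l}$, $0\le l\le m$, into an integer matrix $O(t)$. Then $O(t)x=0$ is equivalent to

$$\omega_\alpha=t^\alpha\omega_0,\qquad\omega'_\alpha=t^{\alpha^-}\omega_0,\qquad f(t)\,\omega_0=0.$$

Hence $O(t)$ has a nonzero kernel if and only if $f(t)=0$.

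*The perception model.* The chain starts at *reset* and cycles through the stages

$$\text{reset},\ \text{early},\ \text{check}_0,\ \text{wait}_1,\ \text{check}_1,\dots,\text{wait}_m,\ \text{check}_m,\ \text{late}.$$

On leaving reset, a fair hidden bit $b\in\{1,2\}$ is drawn and kept until the next reset. The mode consists of the stage and this bit, and the label is the stage.

Reset and check stages last one step. Every other stage repeats with probability $1/5$ and otherwise advances. There are two exceptions: the early stage with $b=1$ and the late stage with $b=2$ repeat with probability $4/5$. This chain is ergodic.

The output has three parts. Outside reset, $y^b=x$ and $y^{3-b}=x+h$. At reset, $y^1=y^2=x$. The part $y^3$ equals $G_lx$ at check$_l$, padded with zeros, and is zero at other stages.

*Case 1: $f(t)=0$ for some schedule.* Take a real $\xi\in\ker O(t)$ with $\omega_0=1$. Consider the label sequence consisting of a reset, $T$ early steps, checks spaced according to $t$, and $T$ late steps. For each value of $b$, the corresponding mode path has probability at least $c(4/25)^T$.

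Put $d_0=J^{-T}\xi/\|J^{-T}\xi\|$, $e(0)=0$, and $e(k)=A^{k-1}d_0$ for $k\ge1$. Start two scenarios from zero. In the first, $d=0$ and $h=e$. In the second, $d(0)=d_0$, later disturbances vanish, and $h=-e$.

Compare the first scenario on the path with $b=1$ and the second on the path with $b=2$. At check$_l$, the vector $e$ is proportional to $J^{t_l}\xi$, so $G_le=0$. Thus the data agree throughout, and the states differ by $e$.

Since $J$ preserves $\omega_0$, the final difference has norm at least $c\,4^T/T$. Under any controller, the two second moments therefore sum to at least

$$c\,(4/25)^T\,16^T/T^2,$$

which is unbounded in $T$. The system is not stabilizable.

*Case 2: $f$ vanishes at no schedule.* Within each cycle, reject channel $j\in\{1,2\}$ as soon as

$$\|y^j(k)-Ay^j(k-1)-u(k-1)\|>1,$$

or $G_ly^j$ disagrees with $y^3$ at check$_l$. At each reset, both channels are restored and no test is made. The truthful channel is never rejected.

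If one channel has been rejected, let $\hat x$ be the other. Otherwise use $\hat x=y^1$ before the late stage and $\hat x=y^2$ during it. Apply $u=-A\hat x$. It suffices to bound $\mathbb E\|x-\hat x\|^2$.

While neither channel is rejected, $e=y^1-y^2$ satisfies $\|e(k+1)-Ae(k)\|\le2$. The estimate can be wrong only at such times, and only in two situations.

(i) The bit is $b=2$, and the late stage has not begun. Let $\tau$ be the time since the last reset, at which $e=0$. Then $\|e\|\le c\tau2^\tau$.

(ii) The bit is $b=1$, and the stage is late. Let $\tau$ be the time since check$_0$, let $e_0$ be the value of $e$ there, and let $t$ be the realized schedule. All checks were passed, so dividing the $l$th check equation by $2^{t_l}$ gives $\|O(t)e_0\|\le c\tau$. The integer matrix $O(t)$ has full column rank and entries bounded by $c\tau$. Cramer's rule for a nonsingular $n\times n$ submatrix gives $\|e_0\|\le c\tau^n$. Hence $\|e\|\le c\tau^{n+1}2^\tau$.

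In either situation, all but a bounded number of the last $\tau$ transitions are repetitions of probability $1/5$. There are polynomially many such paths. So, at any given time, the situation occurs with a given $\tau$ with probability at most a fixed polynomial in $\tau$ times $5^{-\tau}$. For some fixed exponent $\gamma$, we conclude that

$$\mathbb E\|x(k)-\hat x(k)\|^2\le c\sum_{\tau\ge1}\tau^\gamma(4/5)^\tau<\infty,$$

uniformly in $k$ and the scenario. The system is stabilizable. ∎

*Remark 5:* Case 1 uses deterministic $d$ and $h$. Theorem 4 therefore also holds for non-anticipating scenarios.

## V. Car Following Control

Consider first a suite of perception channels

$$y^s=C^sx+D^sw+E^sv+\mathbf 1\{r^s=0\}\,h^s.$$

The $r^s$ are independent, fully hidden chains on $\{0,1\}$ with positive transition probabilities $p^s_{ij}$. Mode 1 is correct operation and mode 0 is hallucination. Define

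$$\beta^{(s)}=\begin{cases}\sqrt{p^s_{00}p^s_{11}}+\sqrt{p^s_{01}p^s_{10}},&p^s_{11}>p^s_{00},\\[2pt]1,&p^s_{11}\le p^s_{00}.\end{cases}$$

**Corollary 1.** Suppose $L=1$. The suite is $q$-stabilizable if and only if every eigenpair $A\xi=\lambda\xi$ with $|\lambda|\ge1$ satisfies

$$|\lambda|^q\prod_{s:\,C^s\xi\ne0}\beta^{(s)}<1.$$

*Proof.* Assumption (A) holds, so we must show that the product equals $\beta(\xi)$. Say that channel $s$ *sees* $\xi$ if $C^s\xi\ne0$. Two words are confusable exactly when no channel that sees $\xi$ is in mode 1 in both words at the same time.

For the upper bound, take each channel that sees $\xi$ and has $p_{11}>p_{00}$, and put $\psi(0)=1/\psi(1)=\sqrt{p_{11}/p_{00}}$. The product of these factors over times and channels is a certificate. The matrix $[p_{ij}\psi(j)]$ has spectral radius $\beta^{(s)}$, which gives the bound.

For the lower bound, let $\nu,\nu'$ be measures on confusable pairs. Suppose the first marginal of $\nu$ is some $P_i$ and the second marginal of $\nu'$ is some $P_j$. Every certificate satisfies $2\sqrt{\nu\nu'}\le\nu z(\mathbf i)+\nu'z(\mathbf j)$, so $\beta_\ell\ge\sum\sqrt{\nu\nu'}$. We take products over channels of the following measures.

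- If the channel does not see $\xi$, use equal words. The factor is 1.
- If it sees $\xi$ and $p_{11}>p_{00}$, pair each word $\mathbf i$ with its complement $\bar{\mathbf i}$, with $\nu=P_1(\mathbf i)$ and $\nu'=P_0(\bar{\mathbf i})$. The factor is $(\beta^{(s)})^\ell$.
- If it sees $\xi$ and $p_{11}\le p_{00}$, let $\nu=\nu'$ couple two copies of the chain that are never both in mode 1. The factor is 1.

It remains to construct the last coupling. Let $X,X'$ have the law of the length of a run of ones. Let $Y$ be zero with probability $p_{01}/p_{10}$, and otherwise have the law of the length of a run of zeros. Take all three independent. Multiplying generating functions shows that $X+Y$ has the law of the length of a run of zeros. Concatenate independent stretches $(1,0)^X(0,0)^Y(0,1)^{X'}$, and use the first letter as the pair of initial modes. Each coordinate then follows the given chain. ∎

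The car-following model of [1], with sampling interval $\Delta t$, has

$$A=\begin{bmatrix}1&\Delta t\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\\Delta t\end{bmatrix}.$$

Here $L=1$. Up to scaling, the only critical direction is the spacing error $\xi=(1,0)^T$, with growth rate one.

By Cauchy–Schwarz, $\beta^{(s)}<1$ exactly when $p^s_{11}>p^s_{00}$. This means that mode 1 has stationary probability above one half. Hence, for this suite and every $q>1$, **car following is stabilizable if and only if at least one channel that measures spacing is correct more than half of the time.** Velocity channels cannot compensate, and neither can any number of less reliable spacing channels.

## VI. Examples

*Dropouts and hallucinations.* Take a scalar plant with pole $a\ge1$ and one sensor. Use the transition probabilities of [1], namely $p_{00}=0.7$ and $p_{11}=0.8$. Theorem 3 and Corollary 1 give the following mean-square thresholds.

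| Failure in mode 0 | $\beta$ | Critical $a$ (rounded) |
|---|---|---|
| Dropout, announced | 0.7 | 1.195 |
| Dropout, hidden | 0.7 | 1.195 |
| Hallucination, announced | 0.7 | 1.195 |
| Hallucination, hidden | $\sqrt{0.56}+\sqrt{0.06}\approx0.9933$ | 1.0034 |

Thus the same failure statistics leave almost no margin once the failures are hidden hallucinations.

*Both failures together.* Let the hidden modes of this sensor be i.i.d. and equal to correct, dropout, or hallucination, with positive probabilities $p_c,p_d,p_h$ and common noise. The certificate constraints reduce to $z_d\ge1$, $z_h\ge1$, and $z_cz_h\ge1$. Hence $\beta=p_d+2\sqrt{p_cp_h}$ if $p_c>p_h$, and $\beta=1$ otherwise.

*Linear control is insufficient.* Let $y=\pm x$, with a fair, hidden, i.i.d. sign. No words are confusable, so every pole $a$ is stabilizable. Under any linear output feedback with $d=0$, however, $\mathbb Eu(k)=0$ and $\mathbb Ex(k)=a^kx(0)$, as in [7, Thm. 3.3]. No linear controller tolerates $a>1$.

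## VII. Conclusion

For controllable linear plants with worst-case perception errors, and under (A) or (B), stabilizability is determined by comparing each growth rate with a confusion rate. Certificates for this rate yield a controller, and the dual solutions yield scenarios that defeat every controller. For ergodic chains, hiding the mode does not affect stabilizability unless hallucinations are present. When hidden hallucinations are combined with forbidden transitions, the problem is undecidable. Efficient controllers that reach the threshold, and the exact threshold for non-anticipating hallucinations under general positive chains, remain open.
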